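# Kernel Stein Discrepancy Near a Sub-Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancy (KSD) has been proposed as an objective for measure transport, partly with a view to posteriors that concentrate near a sub-manifold. We ask whether a small KSD still certifies the distribution *along* the sub-manifold as the posterior becomes thinner. For targets concentrating on a graph, we compute the Γ-limit of KSD and prove a dichotomy for radial kernels with monotone spectral density. If the spectral density has a polynomial lower bound, as for Matérn kernels, the certificate survives on every smooth graph. Otherwise, as for inverse multi-quadric and Gaussian kernels, the limit vanishes on *every* distribution carried by a generic smooth graph. This happens for unimodal targets with a uniform log-Sobolev constant. For the inverse multi-quadric kernel we find the exact worst-case exponent of this failure over analytic graphs, which has a phase transition in the length-scale.

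## 1 Introduction

Measure transport approximates a posterior $P$ by the image $T_\#Q$ of a simple distribution $Q$. Fisher et al. (2020) proposed to select $T$ by minimising KSD. One of their motivations was that posteriors often concentrate near a sub-manifold, where Markov chain methods struggle (Au et al., 2023) and the Kullback–Leibler divergence (KLD) is restrictive. Two of their three synthetic targets have the form

$$p_\epsilon(x,y)=\pi(x)\,\mathcal N\big(y;\phi(x),\epsilon^2I\big),\tag{1}$$

one of them with $\epsilon=10^{-3}$.

Their consistency theorem concerns approximate minimisers for one fixed target. It does not say how the required accuracy depends on $\epsilon$. Two answers seem plausible. The score of (1) contains $\nabla\log\pi$ at order one, so KSD might detect an error in $\pi$ at order one. On the other hand, moving $y$ by only $O(\epsilon^2)$ also changes the score at order one, so a flexible map might use such movements to hide that error. We show that both answers occur. The deciding question is whether the reproducing kernel Hilbert space contains enough vector fields that are exactly tangent to the graph of $\phi$.

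Our results are the following:

- We compute the Γ-limit of KSD as $\epsilon\to0$. This gives a necessary and sufficient condition for convergence control to be uniform in $\epsilon$ (Theorem 1).
- We characterise the kernels, in a class containing the usual radial ones, for which control is uniform at every smooth $\phi$. For every other kernel in the class and generic $\phi$, there are maps with vanishing KSD that reproduce the target with $\pi$ replaced by an arbitrary regular density (Proposition 1 and Theorem 2).
- For the kernel $(c^2+\|w-w'\|^2/\ell^2)^\beta$ and a class of graphs analytic in a strip of half-width $\rho$, the KSD value needed in the worst case to certify a fixed accuracy is $\epsilon^{(c\ell/(2\rho)-1)_++o(1)}$. Under finite smoothness it is exponentially small in a power of $1/\epsilon$ (Theorem 3).

Existing convergence control results for KSD fix the target (Gorham and Mackey, 2017; Kanagawa et al., 2022; Barp et al., 2024; see Liu et al., 2026, for a survey). The closest negative results concern separated modes (Wenliang and Kanagawa, 2020) and spurious configurations of particles (Korba et al., 2021; Bénard et al., 2023). The first of these failures is inherited from the Fisher divergence. Ours occurs at the population level, for unimodal targets on which the Fisher divergence works uniformly well.

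Li et al. (2025) identified the separation between geometry, at order $\epsilon^{-2}$, and density, at order one, in small-noise scores. They showed that a uniform score error $o(1)$ recovers the density on the manifold; we show that a KSD of $o(1)$ generically does not. Intrinsic Stein kernels (Barp et al., 2022) are constructed on a known manifold and do not address this limit. Karvonen and Oates (2026) argue against analytic kernels on different grounds. To our knowledge, the limit studied here has not been considered before.

**Outline:** Section 2 fixes the setting, Section 3 states the main results, Section 4 gives explicit examples and Section 5 discusses their scope. The proofs are in the Supplement.

## 2 Methods

This section describes the targets (Section 2.1), the kernels (Section 2.2) and the quantity to be studied (Section 2.3).

**Notation:** Points of $\mathbb R^d$ are written $w=(x,y)\in\mathbb R^m\times\mathbb R^q$, with $m,q\ge1$, and vector fields are split accordingly as $f=(u,v)$. The reference $Q$ is the standard Gaussian on $\mathbb R^d$, so every probability measure on $\mathbb R^d$ has the form $T_\#Q$. We write $\mathcal P_j$ for the probability measures with finite $j$th moment and $W_1$ for the first Wasserstein distance. The Fréchet space of maps $\mathbb R^m\to\mathbb R^q$ that are bounded together with all their derivatives is $C_b^\infty$. The real Schwartz functions on $\mathbb R^d$ with compactly supported Fourier transform are denoted $\mathcal S_0$. They are dense in the Schwartz space, and closed under products and multiplication by polynomials.

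### 2.1 Thin Targets

Let $P_\epsilon$ have density (1). Put $J=\nabla\phi\in\mathbb R^{q\times m}$, $z=y-\phi(x)$ and $M=\{z=0\}$. As $\epsilon\to0$, $P_\epsilon$ converges in $W_1$ to the law $P_0$ of $(X,\phi(X))$, where $X\sim\pi$.

**Assumption 1** (Target). The density $\pi$ is positive and smooth, has moments of all orders, and satisfies $\|\nabla\log\pi(x)\|\le C(1+\|x\|)$. The map $\phi$ is $C^1$ and $J$ has at most polynomial growth.

If $\pi$ is the standard Gaussian and $\phi$ is Lipschitz, then $p_\epsilon$ has a single critical point. Moreover $P_\epsilon$ is the image of $Q$ under $(x,t)\mapsto(x,\phi(x)+\epsilon t)$, whose Lipschitz constant is bounded for $\epsilon\le1$. These targets therefore satisfy a uniform log-Sobolev inequality, and both KLD and the Fisher divergence control $W_1$ uniformly in $\epsilon$ (Otto and Villani, 2000).

### 2.2 Kernel Stein Discrepancy

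**Assumption 2** (Kernel). We have $k(w,w')=\int e^{i\xi\cdot(w-w')}\kappa(\|\xi\|)\,\mathrm d\xi$, where $\kappa:(0,\infty)\to(0,\infty)$ is non-increasing and $\int(1+\|\xi\|^2)\kappa(\|\xi\|)\,\mathrm d\xi<\infty$.

Both assumptions are in force throughout. Assumption 2 covers the Gaussian kernel, Matérn kernels of order $\nu>1$, the inverse multi-quadric (IMQ) kernel, and sums of these.

The Hilbert space $\mathcal H_k$ consists of the real functions $h(w)=\int e^{i\xi\cdot w}\hat h(\xi)\,\mathrm d\xi$ with $\|h\|_{\mathcal H_k}^2=\int|\hat h|^2/\kappa<\infty$. Thus $\mathcal S_0\subset\mathcal H_k$ and, by Cauchy–Schwarz, the unit ball of $\mathcal H:=\mathcal H_k^d$ is bounded in $C^1$.

The IMQ kernel is $(c^2+\|w-w'\|^2/\ell^2)^\beta$, with $c,\ell>0$ and $\beta\in(-1,0)$. Its spectral density is proportional to $r^{-\beta-d/2}K_{\beta+d/2}(c\ell r)$ (Wendland, 2005, Theorem 8.15). Hence, as $r\to\infty$,

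$$\log\kappa(r)=-2Rr+O(\log r),\qquad R:=c\ell/2.\tag{2}$$

By Cauchy–Schwarz again, elements of $\mathcal H$ then extend holomorphically to $\{\|\operatorname{Im}w\|<R\}$, and the unit ball is uniformly bounded on each smaller closed tube. For the Gaussian kernel the elements of $\mathcal H$ are entire.

The Stein operator $\mathcal A_\epsilon f=\nabla\cdot f+f\cdot\nabla\log p_\epsilon$ splits as

$$\mathcal A_\epsilon f=\mathcal A_0f-\epsilon^{-2}\mathcal Lf,\qquad \mathcal A_0f:=\nabla\cdot f+u\cdot\nabla\log\pi,\qquad \mathcal Lf:=z\cdot(v-Ju).\tag{3}$$

The KSD (Chwialkowski et al., 2016; Liu et al., 2016) is

$$\mathcal D_\epsilon(\mu):=\sup_{\|f\|_{\mathcal H}\le1}\int\mathcal A_\epsilon f\,\mathrm d\mu,$$

taken to be $+\infty$ if $\nabla\log p_\epsilon$ is not $\mu$-integrable.

### 2.3 The Required Tolerance

For $\delta,B>0$, define

$$\tau_\epsilon(\phi):=\inf\big\{\mathcal D_\epsilon(T_\#Q):\ \|T\|_{L^2(Q)}\le B,\ W_1(T_\#Q,P_\epsilon)>\delta\big\},$$

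with $\inf\emptyset=\infty$. This is the level below which the objective must be driven in order to certify accuracy $\delta$. The bound $B$ rules out escape of mass to infinity, which is a separate and known failure (Gorham and Mackey, 2017).

**Definition 1.** KSD is *reliable at* $\phi$ if $\liminf_{\epsilon\to0}\tau_\epsilon(\phi)>0$ for all $\delta,B>0$.

## 3 Theoretical Assessment

Section 3.1 identifies the limiting objective, Section 3.2 classifies kernels and Section 3.3 gives rates for the IMQ kernel.

### 3.1 The Limiting Objective

For $\mu\in\mathcal P_1$ with $\mu(M)=1$, let

$$\mathcal D_0(\mu):=\sup\Big\{\int\mathcal A_0f\,\mathrm d\mu:\ \|f\|_{\mathcal H}\le1,\ \mathcal Lf\le0\text{ on }\mathbb R^d\Big\}.$$

Set $\mathcal D_0(\mu)=+\infty$ if $\mu(M)<1$. The constraint says that the flow of $f$ never increases $\|z\|$.

**Theorem 1.** *Let $\mu\in\mathcal P_1$.*

*(a) If $\epsilon_n\to0$ and $\mu_n\to\mu$ in $W_1$, then $\liminf_n\mathcal D_{\epsilon_n}(\mu_n)\ge\mathcal D_0(\mu)$.*

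*(b) There exist $\mu_\epsilon\to\mu$ in $W_1$ with $\mathcal D_\epsilon(\mu_\epsilon)\to\mathcal D_0(\mu)$. If $\mu\in\mathcal P_2$, their second moments converge to that of $\mu$.*

*(c) KSD is reliable at $\phi$ if and only if $P_0$ is the only zero of $\mathcal D_0$ in $\mathcal P_2$.*

Parts (a) and (b) say that $\mathcal D_\epsilon$ Γ-converges to $\mathcal D_0$. The constraint $\mathcal Lf\le0$ does not appear in the pointwise limit, because $\mathcal D_\epsilon(\mu)$ is independent of $\epsilon$ when $\mu(M)=1$.

### 3.2 A Dichotomy for Kernels

**Definition 2.** A field $f=(u,v)$ is *tangent* if $v=Ju$ on $M$. The map $\phi$ is *rigid* if every tangent field in $\mathcal H$ vanishes on $M$.

For a rigid map, the limiting objective retains no information about $\pi$.

**Proposition 1.** *Let $\phi$ be rigid. Then $\mathcal D_0(\mu)=0$ for every $\mu\in\mathcal P_1$ with $\mu(M)=1$.*

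*Moreover, let $\tilde\pi$ be any density as in Assumption 1, let $\tilde P_\epsilon$ be the target (1) with $\tilde\pi$ in place of $\pi$, and let $S$ transport $\mathcal N(0,I_m)$ to $\tilde\pi$. There exist $\lambda_\epsilon\in C_c^\infty(\mathbb R^m;\mathbb R^q)$ such that the maps*

$$T_\epsilon(x,t)=\big(S(x),\ \phi(S(x))+\epsilon t+\epsilon^2\lambda_\epsilon(S(x))\big)\tag{4}$$

*remain bounded in $L^2(Q)$ as $\epsilon\to0$ and satisfy*

$$\mathcal D_\epsilon\big((T_\epsilon)_\#Q\big)\to0,\qquad \mathrm{KL}\big((T_\epsilon)_\#Q\,\big\|\,\tilde P_\epsilon\big)\to0.$$

For example, take $\pi=\mathcal N(0,I)$ and $\tilde\pi=\mathcal N(100e_1,I)$. Then (4) can be taken to be an affine autoregressive flow. Its KSD tends to zero while its mean is wrong by one hundred standard deviations.

The next theorem determines when rigidity occurs.

**Theorem 2.** *(a) Suppose that $\inf_{r\ge1}r^s\kappa(r)>0$ for some $s$. Then KSD is reliable at every $\phi\in C_b^\infty$, for every $\pi$.*

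*(b) Otherwise, the rigid maps form a dense $G_\delta$ subset of $C_b^\infty$.*

The IMQ and Gaussian kernels fall under (b) at every length-scale. Matérn kernels fall under (a). So does the IMQ kernel once any positive multiple of a Matérn kernel has been added to it, which gives a simple repair.

### 3.3 Rates for the Inverse Multi-Quadric Kernel

Given a weight $\omega:[0,\infty)\to[0,\infty)$, let $\Phi_\omega$ be the set of real maps

$$\phi(x)=\int e^{i\zeta\cdot x}\,\hat\phi(\mathrm d\zeta),\qquad \int e^{\omega(\|\zeta\|)}\,|\hat\phi|(\mathrm d\zeta)\le1,$$

where $\hat\phi$ is a $\mathbb C^q$-valued measure. The worst-case tolerance is $\tau_\epsilon^\omega:=\inf_{\phi\in\Phi_\omega}\tau_\epsilon(\phi)$.

**Theorem 3.** *Let $k$ be the IMQ kernel, $R=c\ell/2$ and $\pi=\mathcal N(0,I_m)$. Fix $\rho,\delta>0$ and $B^2\ge2((\delta+1)^2+d+4)$. The following hold as $\epsilon\to0$.*

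*(a) (Analytic graphs.) If $\omega(r)=\rho r$, then*

$$\tau_\epsilon^\omega=\epsilon^{(R/\rho-1)_++o(1)}.$$

*If $R<\rho$, then in fact $\liminf\tau_\epsilon^\omega>0$.*

*(b) (Gevrey graphs.) If $\omega(r)=\rho r^\alpha$ with $0<\alpha<1$, then*

$$\log(1/\tau_\epsilon^\omega)\sim R\,\big(\rho^{-1}\log(1/\epsilon)\big)^{1/\alpha}.$$

*(c) (Finite smoothness.) If $\omega(r)=s\log(1+r)$ with $s>1$, then for some $C>0$*

$$C^{-1}\epsilon^{-1/(s-1/2)}\le\log(1/\tau_\epsilon^\omega)\le C\epsilon^{-1/(s-1)}.$$

*(d) (A fixed generic graph.) For all $\phi$ in a dense $G_\delta$ subset of $\{\phi\in C_b^\infty:\|\phi\|_\infty<1\}$, we have $\liminf\epsilon^{-j}\tau_\epsilon(\phi)=0$ for every $j$.*

By part (d), rescaling the objective by a power of $\epsilon$ cannot restore reliability.

## 4 Worked Examples

This section gives three explicit families of graphs. Each result holds for every $\pi$ satisfying Assumption 1.

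### 4.1 The Sinusoid and the Banana

**Proposition 2.** *If each component of $\phi$ is a polynomial or a trigonometric polynomial, then KSD is reliable at $\phi$ for every kernel.*

This covers $\phi(x)=\sin(1.2x)$ and $\phi(x)=x^2/2$, the two curves used by Fisher et al. (2020). Those benchmarks are therefore exceptional, and cannot reveal the failure in Theorem 2(b).

### 4.2 A Curve with One Knot

**Proposition 3.** *Let $k$ be the IMQ or Gaussian kernel, let $m=1$, and suppose that $\phi$ is not real-analytic at $x_0$. Then $\mathcal D_0$ vanishes on every mixture of $P_0(\cdot\mid x<x_0)$ and $P_0(\cdot\mid x>x_0)$.*

For these kernels, reliability on a curve thus requires analyticity at every point. A single knot of a cubic spline makes its two sides behave like separated modes, even though the density has no gap there.

### 4.3 A Transition in the Length-Scale

**Proposition 4.** *Let $k$ be the IMQ kernel, $m=q=1$, $\rho>0$ and $0<\eta\le1$. Put*

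$$\phi(x)=\eta\sum_{j\ge1}2^{-j}e^{-\rho2^j}\cos(2^jx).$$

*If $c\ell<2\rho$, then KSD is reliable at $\phi$. If $c\ell>2\sqrt{\rho^2+\eta^2}$, then $\phi$ is rigid.*

For this fixed analytic curve, the limiting objective passes from identifying $P_0$ to vanishing on every distribution on $M$. The window of length-scales in which this happens shrinks to a point as $\eta\to0$.

## 5 Discussion

For a fixed target, the choice of kernel is usually guided by tail behaviour, which favours the IMQ kernel. For thin targets there is a second requirement: the Hilbert space must contain fields tangent to the sub-manifold. Theorem 2 shows that, within our class, this can be guaranteed for all smooth graphs only by a kernel of finite smoothness.

The obstruction is not specific to the form (1). Suppose that $p_\epsilon\propto\pi(w)e^{-\|g(w)\|^2/2\epsilon^2}$ is positive and $C^1$ with integrable score, that $g$ is $C^1$, and that $P_\epsilon\Rightarrow P_0$ with support $M=g^{-1}(0)$. For $h,\lambda\in C_c^\infty$, the measures $\mu_\epsilon\propto e^{h+\lambda\cdot g}P_\epsilon$ converge weakly to $\mu_0\propto e^hP_0$. Integration by parts gives

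$$\int\mathcal A_\epsilon f\,\mathrm d\mu_\epsilon=-\int f\cdot\nabla(h+\lambda\cdot g)\,\mathrm d\mu_\epsilon\to-\int\big(f\cdot\nabla h+\lambda\cdot(\nabla g)f\big)\,\mathrm d\mu_0,$$

uniformly on the unit ball of $\mathcal H$, by equicontinuity. If every $f\in\mathcal H$ with $(\nabla g)f=0$ on $M$ vanishes on $M$, the argument of Section A.2 makes this limit arbitrarily small by choice of $\lambda$.

There are three limitations. First, the results describe what a small objective value certifies. They do not describe the path taken by a particular optimiser. Second, the kernel is held fixed, so kernels that are learned or adapted to $\epsilon$ are not covered. Third, the exponents in Theorem 3(c) do not match, and we have not determined the exact one.

# Supplement

## A Proof of Theoretical Results

Sections A.1 to A.4 prove Theorem 1, Proposition 1, Theorem 2 and Theorem 3, in that order. Section A.5 treats the examples. Integration by parts is justified throughout by the fact that $\int\nabla\cdot F=0$ when $F$ is $C^1$ and both $F$ and $\nabla\cdot F$ are integrable. In particular $\mathcal D_\epsilon(P_\epsilon)=0$.

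### A.1 Proof of Theorem 1

*Part (a).* Passing to a subsequence, we may assume that $\mathcal D_{\epsilon_n}(\mu_n)$ is bounded and converges to the lower limit. For $f\in\mathcal H$, the function $\mathcal A_0f$ is continuous with linear growth, so $\int\mathcal A_0f\,\mathrm d\mu_n\to\int\mathcal A_0f\,\mathrm d\mu$. By (3), $\int\mathcal Lf\,\mathrm d\mu_n=O(\epsilon_n^2)$.

Take $f=(0,v)$ with $v\in\mathcal S_0^q$. Then $\mathcal Lf=z\cdot v$ is bounded and continuous, so $\int z\cdot v\,\mathrm d\mu=0$. Since $\mathcal S_0$ is dense in the Schwartz space, the tempered distribution $z\mu$ is zero. Thus $\mu(M)=1$.

Finally, if $\|f\|_{\mathcal H}\le1$ and $\mathcal Lf\le0$, then $\mathcal D_{\epsilon_n}(\mu_n)\ge\int\mathcal A_0f\,\mathrm d\mu_n$. Take the limit and then the supremum over $f$.

*Part (b).* If $\mu(M)<1$, the constant sequence works by (a). Suppose that $\mu(M)=1$. Let $a,l_w\in\mathcal H$ represent the bounded functionals $f\mapsto\int\mathcal A_0f\,\mathrm d\mu$ and $f\mapsto\mathcal Lf(w)$. Let $K$ be the closed convex cone generated by $\{l_w:w\in\mathbb R^d\}$. Its polar cone is $K^\circ=\{f:\mathcal Lf\le0\}$.

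By Moreau (1962), $a$ is the orthogonal sum of its projections onto $K$ and $K^\circ$. Hence

$$\operatorname{dist}(a,K)=\sup\{\langle a,f\rangle_{\mathcal H}:f\in K^\circ,\ \|f\|_{\mathcal H}\le1\}=\mathcal D_0(\mu).$$

Given $\eta>0$, there is therefore a finitely supported measure $\nu\ge0$ with $\|a-\int l_w\,\mathrm d\nu\|_{\mathcal H}\le\mathcal D_0(\mu)+\eta$. Put $\mu_\epsilon=(\mu+\epsilon^2\nu)/Z_\epsilon$, where $Z_\epsilon=1+\epsilon^2\nu(\mathbb R^d)$. Since $\mathcal Lf=0$ on $M$,

$$Z_\epsilon\int\mathcal A_\epsilon f\,\mathrm d\mu_\epsilon=\Big\langle a-\int l_w\,\mathrm d\nu,\ f\Big\rangle_{\mathcal H}+\epsilon^2\int\mathcal A_0f\,\mathrm d\nu.$$

Thus $\limsup\mathcal D_\epsilon(\mu_\epsilon)\le\mathcal D_0(\mu)+\eta$. Also $\mu_\epsilon\to\mu$ in $W_1$, and the second moments converge if $\mu\in\mathcal P_2$. Let $\eta\to0$ sufficiently slowly with $\epsilon$, and apply (a).

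*Part (c).* Applying (a) to $P_\epsilon$ gives $\mathcal D_0(P_0)=0$. If $\mu\in\mathcal P_2$ is another zero, then (b) gives $\tau_\epsilon(\phi)\to0$ whenever $\delta<W_1(\mu,P_0)$ and $B^2>\int\|w\|^2\,\mathrm d\mu$.

Conversely, suppose that KSD is not reliable. Then for some $\delta,B$ there are $\epsilon_n\to0$ and $\mu_n$, with second moments at most $B^2$, such that $W_1(\mu_n,P_{\epsilon_n})>\delta$ and $\mathcal D_{\epsilon_n}(\mu_n)\to0$. A subsequence converges in $W_1$ to some $\mu\in\mathcal P_2$ with $W_1(\mu,P_0)\ge\delta$. By (a), $\mathcal D_0(\mu)=0$. ∎

### A.2 Proof of Proposition 1

For $f=(u,v)$, write $U(x):=u(x,\phi(x))$.

**Lemma 1.** *If $f\in\mathcal H$ and $\mathcal Lf\le0$, then $f$ is tangent and $\mathcal A_0f\le\pi^{-1}\nabla\cdot(\pi U)$ on $M$.*

*Proof.* Fix $x$, and regard $n=v-Ju$ as a $C^1$ function of $z$. The inequality $z\cdot n(z)\le0$ gives $n(0)=0$ at first order, and then $\nabla_z\cdot n(0)\le0$ at second order. By the chain rule, $\nabla\cdot U=\nabla_x\cdot u+\nabla_y\cdot(Ju)$ on $M$. Hence $\mathcal A_0f=\pi^{-1}\nabla\cdot(\pi U)+\nabla_z\cdot n(0)$ there. ∎

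*Proof of Proposition 1.* If $\phi$ is rigid, Lemma 1 shows that $\mathcal A_0f\le0$ on $M$ whenever $\mathcal Lf\le0$. This proves the first claim.

Fix $\lambda\in C_c^\infty(\mathbb R^m;\mathbb R^q)$. The map (4), with $\lambda$ in place of $\lambda_\epsilon$, produces the density

$$\mu_\epsilon^\lambda(x,y)=\tilde\pi(x)\,\mathcal N\big(y;\phi(x)+\epsilon^2\lambda(x),\epsilon^2I\big).$$

At $y=\phi(x)+\epsilon^2\lambda(x)+\epsilon t$, differentiation gives

$$\nabla_y\log\frac{p_\epsilon}{\mu_\epsilon^\lambda}=-\lambda,\qquad \nabla_x\log\frac{p_\epsilon}{\mu_\epsilon^\lambda}=\nabla\log\frac{\pi}{\tilde\pi}+J^\top\lambda-\epsilon(\nabla\lambda)^\top t.$$

We have $\int\mathcal A_\epsilon f\,\mathrm d\mu_\epsilon^\lambda=\int f\cdot\nabla\log(p_\epsilon/\mu_\epsilon^\lambda)\,\mathrm d\mu_\epsilon^\lambda$, and the unit ball of $\mathcal H$ is uniformly bounded and Lipschitz. Hence, uniformly on this ball,

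$$\int\mathcal A_\epsilon f\,\mathrm d\mu_\epsilon^\lambda=\int u\cdot\nabla\log\frac{\pi}{\tilde\pi}\,\mathrm d\tilde P_0-\int\lambda\cdot(v-Ju)\,\mathrm d\tilde P_0+O_\lambda(\epsilon).$$

Write the two integrals on the right as $\langle a,f\rangle_{\mathcal H}$ and $\langle b_\lambda,f\rangle_{\mathcal H}$. Then $\mathcal D_\epsilon(\mu_\epsilon^\lambda)\to\|a-b_\lambda\|_{\mathcal H}$.

The vectors $b_\lambda$ form a linear subspace. Since $\tilde\pi>0$, its orthogonal complement is exactly the space of tangent fields. By rigidity, $a$ is orthogonal to every tangent field. Hence there are $\lambda^{(j)}$ with $b_{\lambda^{(j)}}\to a$.

Take $\lambda_\epsilon=\lambda^{(j(\epsilon))}$, where $j(\epsilon)\to\infty$ so slowly that $\mathcal D_\epsilon(\mu_\epsilon^{\lambda_\epsilon})\to0$ and $\epsilon\|\lambda_\epsilon\|_\infty\to0$. The maps (4) are then bounded in $L^2(Q)$, and

$$\mathrm{KL}(\mu_\epsilon^{\lambda_\epsilon}\,\|\,\tilde P_\epsilon)=\tfrac12\epsilon^2\int\|\lambda_\epsilon\|^2\,\tilde\pi\,\mathrm dx\to0.\qquad∎$$

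### A.3 Proof of Theorem 2

All our lower bounds on $\tau_\epsilon$ come from the following lemma.

**Lemma 2** (Almost Tangent Fields Suffice). *Let $\epsilon_n\to0$. Let $\phi_n\to\phi$ locally in $C^1$, with $\|\phi_n\|+\|\nabla\phi_n\|$ bounded by a fixed polynomial. Suppose that there are $C^1$ maps $\psi_n:\mathbb R^m\to\mathbb R^q$ and numbers $\Lambda_n\ge1$ such that:*

*(i) $\|\phi_n-\psi_n\|_\infty+\|\nabla\phi_n-\nabla\psi_n\|_\infty=o(\epsilon_n)$;*

*(ii) for each $h\in\mathcal S_0$, every entry of $h\psi_n$ and $h\nabla\psi_n$ has $\mathcal H_k$-norm $O(\Lambda_n)$.*

*Then $\liminf_n\Lambda_n\tau_{\epsilon_n}(\phi_n)>0$ for all $\delta,B>0$.*

*Proof.* Let $P^{(n)}$ and $\mathcal A^{(n)}$ be the target and Stein operator for $(\phi_n,\epsilon_n)$. By dominated convergence, $P^{(n)}\to P_0$ in $W_1$.

Suppose that the conclusion fails. Along a subsequence there are then $\mu_n$, with second moments at most $B^2$, that converge in $W_1$ to some $\mu\ne P_0$ and satisfy

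$$\int\mathcal A^{(n)}f_n\,\mathrm d\mu_n\to0\quad\text{whenever }\|f_n\|_{\mathcal H}=O(\Lambda_n).\tag{5}$$

Put $z_n=y-\phi_n(x)$ and $\tilde z_n=y-\psi_n(x)$.

First take $f_n=(0,-h^2\tilde z_n)$ with $h\in\mathcal S_0$. Its norm is $O(\Lambda_n)$ by (ii), and

$$\mathcal A^{(n)}f_n=-qh^2-\tilde z_n\cdot\nabla_yh^2+\epsilon_n^{-2}h^2\,z_n\cdot\tilde z_n.$$

The first two terms are uniformly bounded. Also $2z_n\cdot\tilde z_n\ge\|z_n\|^2-\|\phi_n-\psi_n\|^2$. Thus (i) and (5) give

$$\int h^2\|z_n\|^2\,\mathrm d\mu_n=O(\epsilon_n^2).\tag{6}$$

The integrand converges uniformly to $h^2\|z\|^2$. Since $h$ is arbitrary, $\mu(M)=1$.

Next take $f_n=(u,(\nabla\psi_n)u)$ with $u\in\mathcal S_0^m$. Its norm is again $O(\Lambda_n)$, and

$$\mathcal A^{(n)}f_n=\nabla_x\cdot u+\nabla_y\cdot((\nabla\psi_n)u)+u\cdot\nabla\log\pi+\epsilon_n^{-2}z_n\cdot(\nabla\phi_n-\nabla\psi_n)u.$$

By (6) and Cauchy–Schwarz, $\int\|z_n\|\|u\|\,\mathrm d\mu_n=O(\epsilon_n)$. By (i), the integral of the last term is therefore $o(1)$. The other terms converge uniformly to bounded continuous functions, so

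$$\int\big[\nabla_x\cdot u+\nabla_y\cdot(Ju)+u\cdot\nabla\log\pi\big]\,\mathrm d\mu=0.$$

The coefficients have polynomial growth, so this identity extends to all Schwartz $u$.

Given $U\in C_c^\infty(\mathbb R^m;\mathbb R^m)$, take $u(x,y)$ to be $U(x)$ times a cut-off in $y$ that equals one near $\phi(\operatorname{supp}U)$. The $x$-marginal $\nu$ of $\mu$ then satisfies $\int\pi^{-1}\nabla\cdot(\pi U)\,\mathrm d\nu=0$. Hence $\pi^{-1}\nu$ has zero distributional gradient, so $\nu$ has density $\pi$. Together with $\mu(M)=1$ this gives $\mu=P_0$, a contradiction. ∎

*Proof of Theorem 2(a).* The polynomial lower bound on $\kappa$ places every Schwartz function in $\mathcal H_k$. Apply Lemma 2 with $\psi_n=\phi_n=\phi$ and $\Lambda_n=1$. ∎

Part (b) is a category argument, in the tradition of the proof that generic smooth functions are nowhere analytic (Morgenstern, 1954).

*Proof of Theorem 2(b).* **Step 1: spectral tails.** Put $\varrho(L)=\int_{\|\xi\|>L}\kappa(\|\xi\|)\,\mathrm d\xi$. By monotonicity and the second moment bound, $\varrho(L)\le CA^d\kappa(L)+CA^{-2}$ for every $A>0$. For each $s$ there are arbitrarily large $L$ with $\kappa(L)\le L^{-s}$. Taking $A=L^{s/(d+2)}$ gives $\varrho(L)\le CL^{-2s/(d+2)}$ for these $L$. Hence

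$$\liminf_{L\to\infty}L^j\varrho(L)=0\quad\text{for every }j.\tag{7}$$

For $\|f\|_{\mathcal H}\le1$ and $L\ge1$, let $f^L=(u^L,v^L)$ be the part of $f$ with frequencies $\|\xi\|\le L$. By Cauchy–Schwarz, $\|f-f^L\|_\infty\le\varrho(L)^{1/2}$, and the derivatives of $f^L$ of order $j$ are bounded by $CL^j$.

**Step 2: reduction to closed sets.** For $x_0\in\mathbb Q^m$, $i\le m$ and $n\in\mathbb N$, let $E$ be the set of $\phi\in C_b^\infty$ that admit a tangent field $f$ with

$$\|f\|_{\mathcal H}\le1,\qquad u_i(x_0,\phi(x_0))\ge1/n.$$

The non-rigid maps are exactly the union of these countably many sets.

Each $E$ is closed. Indeed, suppose that $\phi_j\to\phi$, with corresponding fields $f_j$. A subsequence of $f_j$ converges weakly in $\mathcal H$, hence pointwise, and hence locally uniformly by the common Lipschitz bound. All the conditions pass to the limit. By Baire's theorem, it remains to show that $E$ has empty interior.

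**Step 3: an oscillating perturbation.** Suppose that $\phi$ is an interior point of $E$. Then for some integer $r\ge1$,

$$\phi^N:=\phi+N^{-r-1}\sin(Nx_i)\,e_1\in E\quad\text{for all large }N.$$

Using (7), let $L\to\infty$ along a sequence with $\varrho(L)\le L^{-4r-4}$, and put $N=L^2$. Let $f$ be a field witnessing $\phi^N\in E$. The constants below do not depend on $N$ or $f$.

Writing $\phi_1$ for the first component of $\phi$, the first component of the tangency condition is

$$v_1(x,\phi^N)-\nabla\phi_1\cdot u(x,\phi^N)=N^{-r}\cos(Nx_i)\,u_i(x,\phi^N).$$

Replace $\phi^N$ by $\phi$ inside $f$, and then replace $f$ by $f^L$ on the left. Each replacement costs $O(N^{-r-1})$. Thus

$$F(x):=v_1^L(x,\phi)-\nabla\phi_1\cdot u^L(x,\phi)=N^{-r}\cos(Nx_i)\,u_i(x,\phi)+O(N^{-r-1}).\tag{8}$$

For large $N$, we have $u_i(x,\phi(x))\ge1/(2n)$ on a fixed ball about $x_0$. Let $\varphi$ be a smooth probability density supported in this ball, and integrate (8) against $\varphi(x)\cos(Nx_i)$.

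Since $|\partial_{x_i}^jF|\le C_jL^j$, integrating by parts $2r+2$ times bounds the left side by $O((L/N)^{2r+2})=O(N^{-r-1})$. The right side is at least $N^{-r}(1/(4n)-o(1))$. This is a contradiction. ∎

### A.4 Proof of Theorem 3

We begin with the lower bound on the tolerance, which holds for every $\pi$, $\delta$ and $B$.

**Lemma 3.** *Let $k$ be the IMQ kernel, let $\omega$ be one of the three weights in Theorem 3, and let $R'>R$. Suppose that $\epsilon_n\to0$ and $\sup_{r>N_n}(1+r)e^{-\omega(r)}=o(\epsilon_n)$. Then*

$$\liminf_n\Lambda_n\tau_{\epsilon_n}^\omega>0,\qquad\Lambda_n:=\sup_{0\le r\le N_n}e^{R'r-\omega(r)}.$$

*Proof.* Otherwise, along a subsequence, there are $\phi_n\in\Phi_\omega$ with $\Lambda_n\tau_{\epsilon_n}(\phi_n)\to0$. Since $(1+r)e^{-\omega(r)}\to0$, the class $\Phi_\omega$ is bounded in $C^1$ and has equicontinuous derivatives. We may thus assume that $\phi_n$ converges locally in $C^1$.

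Let $\psi_n$ be the part of $\phi_n$ with frequencies $\|\zeta\|\le N_n$. Condition (i) of Lemma 2 holds by the choice of $N_n$. For $h\in\mathcal S_0$, the function $he^{i\zeta\cdot x}$ has spectrum in a ball of fixed radius about $(\zeta,0)$. By (2), in the complexified space,

$$(1+\|\zeta\|)\,\|he^{i\zeta\cdot x}\|_{\mathcal H_k}\le C_he^{R'\|\zeta\|}.$$

Integrating against $|\hat\phi_n|$ over $\|\zeta\|\le N_n$ gives condition (ii). Lemma 2 now yields a contradiction. ∎

For the upper bound we construct a wrong distribution whose Stein error contains only high frequencies. The device is a corrector, as in periodic homogenisation (Bensoussan et al., 1978).

Let $\gamma$ denote the standard Gaussian density in any dimension, and let $\langle\cdot\rangle$ denote the average over an angle $\theta$. For $b\in(0,1]$ and $t\in\mathbb R^q$, put

$$G(\theta,t)=\gamma(t-b\cos\theta\,e_1).$$

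**Lemma 4** (Corrector). *There is a smooth function $\chi(\theta,t_1)$, periodic and odd in $\theta$, such that for all $t$*

$$\langle G\,(1+\partial_\theta\chi)\rangle=0,\qquad|\chi|+|\partial_\theta\chi|\le Cb^{-2},\qquad|\partial_{t_1}\chi|\le Cb^{-3},$$

*where $C$ is an absolute constant.*

*Proof.* Put $h_j=\langle G\cos j\theta\rangle/\langle G\rangle$ and $h=(h_1,h_2)$. As a function of $\theta$, $G$ is proportional to $\exp(\zeta_1\cos\theta+\zeta_2\cos2\theta)$, where $\zeta=(bt_1,-b^2/4)$. Thus $h=\nabla A(\zeta)$, where

$$A(\zeta)=\log\langle e^{\zeta_1\cos\theta+\zeta_2\cos2\theta}\rangle.$$

The function $A$ is convex, $\nabla A(0)=0$, and $\nabla^2A\succeq c_0I$ on the unit disc for an absolute constant $c_0>0$. Integrating along the ray from $0$ to $\zeta$ gives

$$\|h\|\ge c_0\min(1,\|\zeta\|)\ge c_0b^2/4.$$

Also $|\partial_{t_1}h_j|\le b$, since this derivative is $b$ times a covariance of functions bounded by one. The function

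$$\chi=-\frac{h_1\sin\theta+\frac12h_2\sin2\theta}{\|h\|^2}$$

satisfies $\langle G\,\partial_\theta\chi\rangle=-\langle G\rangle$ and the stated bounds. ∎

Now let $\phi_0:\mathbb R^m\to\mathbb R^q$ have compactly supported Fourier transform and $\|\phi_0\|_\infty\le1$. Such a map is entire, and it and its derivatives are bounded on tubes. Call $\sigma>0$ *admissible* if

$$\sup\big\{\|\operatorname{Im}(x,\phi_0(x))\|:\ |\operatorname{Im}x_1|\le\sigma,\ x_2,\dots,x_m\in\mathbb R\big\}<R.$$

All sufficiently small $\sigma$ are admissible. When $\phi_0=0$, every $\sigma<R$ is admissible.

**Lemma 5.** *In the setting of Theorem 3, let $\sigma$ be admissible for $\phi_0$. There are constants $C_0\ge1$ and $C$ such that, for all $\epsilon,b\in(0,1]$ and $N\ge C_0b^{-2}$,*

$$\tau_\epsilon\big(\phi_0+\epsilon b\cos(Nx_1)\,e_1\big)\le CN\epsilon^{-1}e^{-\sigma N}.$$

*Proof.* Use coordinates $(x,t)$, where $y=\phi_0(x)+\epsilon t$. In these coordinates the target $P_\epsilon$ has density $\gamma(x)G(Nx_1,t)$. Put $a=\delta+1$ and

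$$r(x,t)=e^{ax_1-a^2/2}\big(1+aN^{-1}\chi(Nx_1,t_1)\big),\qquad\mu=Z^{-1}rP_\epsilon,$$

where $Z$ is the normalising constant.

Let $\tilde P_\epsilon$ be the target with $\pi$ replaced by $\mathcal N(ae_1,I)$. By Lemma 4, both $Z$ and $\mathrm d\mu/\mathrm d\tilde P_\epsilon$ are uniformly $1+O(a/C_0)$. Choose $C_0$, depending only on $\delta$, so that both lie in $[1/2,2]$ and $\int x_1\,\mathrm d\mu>\delta$. Then $W_1(\mu,P_\epsilon)>\delta$ and

$$\int\|w\|^2\,\mathrm d\mu\le2(a^2+d+4)\le B^2.$$

It remains to bound $\mathcal D_\epsilon(\mu)$. Let $\|f\|_{\mathcal H}\le1$. Integration by parts gives $\int\mathcal A_\epsilon f\,\mathrm d\mu=-Z^{-1}\int f\cdot\nabla_wr\,\mathrm dP_\epsilon$. In the new coordinates this reads

$$\int\mathcal A_\epsilon f\,\mathrm d\mu=-\frac aZ\iint\gamma(x-ae_1)\big[F_1\,g_1(Nx_1,t)+\epsilon^{-1}F_2\,g_2(Nx_1,t)\big]\,\mathrm dx\,\mathrm dt.\tag{9}$$

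Here $F_1=u_1$ and $F_2=(v-(\nabla\phi_0)u)_1$, both evaluated at $(x,\phi_0(x)+\epsilon t)$, and

$$g_1=G\,(1+\partial_\theta\chi+aN^{-1}\chi),\qquad g_2=N^{-1}G\,\partial_{t_1}\chi.$$

Since $G$ is even and $\chi$ is odd in $\theta$, Lemma 4 gives $\langle g_1\rangle=\langle g_2\rangle=0$ for every $t$. Since $b^{-2}\le N$, it also gives $|g_1|+|g_2|\le CN\bar G(t)$, where $\bar G=\sup_\theta G$. The integral of $\bar G$ is bounded independently of $b$.

Fix $t$, and expand $g_1$ and $g_2$ in their absolutely convergent Fourier series in $\theta$. Only modes $j\ne0$ occur, and each coefficient is at most $CN\bar G(t)$. By admissibility, $F_1$ and $F_2$ are holomorphic in $x_1$ for $|\operatorname{Im}x_1|\le\sigma$, with a bound that is uniform in $f$, $\epsilon$, $t$ and $x$. Shifting the contour to $\operatorname{Im}x_1=\sigma\operatorname{sgn}j$ yields

$$\Big|\int\gamma(x-ae_1)\,F_l\,e^{ijNx_1}\,\mathrm dx\Big|\le Ce^{-\sigma|j|N},\qquad l=1,2.$$

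Sum over $j\ne0$ and integrate over $t$ in (9). ∎

*Proof of Theorem 3.* The map $\epsilon b\cos(Nx_1)e_1$ belongs to $\Phi_\omega$ when $\epsilon be^{\omega(N)}\le1$. Let $0<\sigma<R<R'$ and $\eta>0$ be arbitrary.

*Parts (a) and (b).* Put $N_\epsilon=(\rho^{-1}\log(1/\epsilon))^{1/\alpha}$, with $\alpha=1$ in (a). Lemma 5 with $\phi_0=0$ and $b=1$ gives

$$\tau_\epsilon^\omega\le CN_\epsilon\,\epsilon^{-1}e^{-\sigma N_\epsilon}.$$

Lemma 3 applies with cut-off $(1+\eta)N_\epsilon$. In case (a), the two bounds read

$$C^{-1}\epsilon^{(1+\eta)(R'/\rho-1)_+}\le\tau_\epsilon^\omega\le C\log(1/\epsilon)\,\epsilon^{\sigma/\rho-1}$$

for small $\epsilon$. We also have $\tau_\epsilon^\omega=O(1)$. To see this, take $\phi=0$ and translate the target by $\delta+1$ in $x_1$, which changes its score by a constant vector. Letting $\sigma,R'\to R$ and $\eta\to0$ gives the exponent. If $R<\rho$, the choice $R'=\rho$ gives a positive lower bound.

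In case (b), $\log(1/\epsilon)=o(N_\epsilon)$, so

$$(\sigma-o(1))N_\epsilon\le\log(1/\tau_\epsilon^\omega)\le(1+\eta)R'N_\epsilon+O(1).$$

The same passage to the limit proves the claim.

*Part (c).* Take $N=c_1\epsilon^{-1/(s-1/2)}$ and $b=(C_0/N)^{1/2}$. If $c_1$ is a small enough constant, then $\epsilon b(1+N)^s\le1$ for small $\epsilon$. Lemma 5 gives $\log(1/\tau_\epsilon^\omega)\ge(\sigma-o(1))N$, which is the first inequality.

If the second inequality failed, there would be $\epsilon_n\to0$ with $A_n:=\epsilon_n^{1/(s-1)}\log(1/\tau_{\epsilon_n}^\omega)\to\infty$. Choose finite $a_n\to\infty$ with $a_n=o(A_n)$. Lemma 3 applies with $N_n=a_n\epsilon_n^{-1/(s-1)}$ and gives $A_n\le R'a_n+o(1)$, a contradiction.

*Part (d).* Let $\mathcal U=\{\phi\in C_b^\infty:\|\phi\|_\infty<1\}$ and

$$O_j=\{\phi\in\mathcal U:\ \tau_\epsilon(\phi)<\epsilon^j\text{ for some }\epsilon<1/j\}.$$

For fixed $\epsilon$ and $\mu\in\mathcal P_2$, the score depends continuously on $\phi$ in $L^1(\mu)$, and $P_\epsilon$ depends continuously on $\phi$ in $W_1$. Hence $O_j$ is open.

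Maps $\phi_0$ with compactly supported Fourier transform are dense in $\mathcal U$, by convolution with a band-limited approximate identity. For such a map, take $b=1$ and $N=\log^2(1/\epsilon)$ in Lemma 5. As $\epsilon\to0$, the perturbation tends to zero in $C_b^\infty$ and the bound is $o(\epsilon^j)$. Hence $O_j$ is dense in $\mathcal U$, and $\bigcap_jO_j$ is the required set. ∎

### A.5 Proofs of Propositions 2, 3 and 4

*Proof of Proposition 2.* For $h\in\mathcal S_0$, the entries of $h\phi$ and $h\nabla\phi$ lie in $\mathcal S_0\subset\mathcal H_k$. Apply Lemma 2 with $\psi_n=\phi_n=\phi$ and $\Lambda_n=1$. ∎

*Proof of Proposition 3.* Let $f\in\mathcal H$ satisfy $\mathcal Lf\le0$. By Lemma 1, $f$ is tangent. If $U(x_0)\ne0$, then near $x_0$ the map $\phi$ solves

$$\phi'=v(x,\phi)/u(x,\phi).\tag{10}$$

The right side is analytic, so $\phi$ would be analytic at $x_0$ by Cauchy's existence and uniqueness theorem. Hence $U(x_0)=0$.

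Both $\pi U$ and $(\pi U)'$ are integrable, so $\pi U$ vanishes at infinity. By Lemma 1,

$$\int_{x>x_0}\mathcal A_0f\,\mathrm dP_0\le\int_{x_0}^\infty(\pi U)'\,\mathrm dx=0.$$

The same bound holds on $\{x<x_0\}$, and therefore for every mixture. ∎

*Proof of Proposition 4.* We have $\phi\in\Phi_\omega$ for $\omega(r)=\rho r$. If $R<\rho$, Lemma 3 with $R'=\rho$ shows that KSD is reliable at $\phi$.

Suppose that $R>\sqrt{\rho^2+\eta^2}$. The series for $\phi$ converges uniformly on the closed strip $|\operatorname{Im}x|\le\rho$, where $|\phi|\le\eta$. Write

$$\phi(x)=g(e^{ix})+g(e^{-ix}),\qquad g(\zeta)=\frac\eta2\sum_{j\ge1}2^{-j}(e^{-\rho}\zeta)^{2^j}.$$

By Hadamard's gap theorem, $g$ has no holomorphic continuation across any point of the circle $|\zeta|=e^\rho$. The function $g(e^{-ix})$ is holomorphic near the line $\operatorname{Im}x=-\rho$. Hence $\phi$ has no continuation across any point of this line.

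Let $f\in\mathcal H$ be tangent. On the closed strip, $\|\operatorname{Im}(x,\phi(x))\|\le\sqrt{\rho^2+\eta^2}<R$. Thus $U$ is continuous there and holomorphic in the interior. The identity $v(x,\phi)=\phi'\,u(x,\phi)$ extends from the real line to the open strip.

Suppose that $U(x_*)\ne0$ at a point with $\operatorname{Im}x_*=-\rho$. Then $v/u$ is holomorphic near $(x_*,\phi(x_*))$. For interior points $x'$ close to $x_*$, Cauchy's theorem gives a solution of (10) through $(x',\phi(x'))$ on a disc whose radius does not depend on $x'$. By uniqueness, this solution agrees with $\phi$ on the part of the disc inside the open strip. When $x'$ is close enough, the disc contains $x_*$. This continues $\phi$ across $x_*$, a contradiction.

Therefore $U$ vanishes on the line $\operatorname{Im}x=-\rho$. By Schwarz reflection and the identity theorem, $U\equiv0$. Tangency then gives $f=0$ on $M$, so $\phi$ is rigid. ∎
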